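# Sharp Asymptotic Accuracy of Sensorless Position Control at Standstill for Non-Salient PMSMs with Unknown Mechanical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a non-salient Permanent Magnet Synchronous Machine can be held at a given angle without mechanical sensors, when its voltage equation contains an arbitrary error of small size $\delta$. Only bounds are known on the load, the torque gain, the initial speed and the rotor flux, which is at least $\varphi_{\rm m}$. The current limit leaves an acceleration margin $a>0$. Resistance and inductance are known, currents are measured exactly, and the voltage is not limited. Let $\ell=(\delta^2/(\varphi_{\rm m}^2a))^{1/3}$. Among deterministic causal controllers, the least worst-case steady-state error is $(3/2+o(1))\ell$ as $\delta\to0$ if the initial controller state can be chosen. It is $(2-\sin(\pi/18)+o(1))\ell\approx1.826\,\ell$ if the controller must recover from every one of its states. The gap is due to a false lock at the antipodal angle, which every more accurate controller must possess. Both limits are attained by clock-driven hybrid controllers. If the flux is known, the same upper bounds hold for references with bounded speed and jerk that preserve the margin $a$, including stops and reversals.

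## 1 Introduction

Sensorless control of Permanent Magnet Synchronous Machines (PMSMs) replaces the encoder with information carried by the stator currents and voltages. In a non-salient machine this information comes from the back-Electromotive Force (back-EMF), which vanishes at rest. Standstill is therefore a singularity for observability [4], and it is also the operating point of every positioning task.

Observers that need no mechanical model assume that the rotor moves. Global convergence is obtained under persistent motion in [5, 6], and exact reconstruction after an interval of excitation in [7]. Bosso, Azzollini and Tilli [1] consider unknown flux and a speed of constant unknown sign, bounded away from zero. Their clock-driven reset removes a half-turn misalignment that limits the continuous-time design of [2], and they leave the relaxation of the speed assumption to future work. The controller-observer of [3] keeps that assumption.

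At standstill, one can exploit magnetic saturation [8], which lies outside the linear magnetic model. One can also inject a signal that makes the rotor oscillate [9, 10, 11], and this is the approach closest to ours. Alternating observation and stabilization is likewise a standard remedy for unobservable targets [12, 13]. To our knowledge, these works give neither a limit valid for all sensorless controllers, nor a global guarantee at standstill under an arbitrary bounded load and a persistent voltage error.

In this work we provide both, with matching constants. We assume known resistance and inductance, exact current measurements, unlimited voltage, and a current limit sufficient to overcome the load. For a constant reference and a voltage error $\delta\to0$, the results are the following.

- The best ultimate error is asymptotic to $\frac32\ell$, where $\ell$ is proportional to $\delta^{2/3}$.
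- If recovery from every controller state is required, in the spirit of [1], the best error is asymptotic to $(2-\sin\frac{\pi}{18})\ell$.
- Any controller that improves on the second constant has a reachable state from which the rotor can remain forever half a turn away from its target.

Hence the half-turn ambiguity cannot be removed for free at standstill. Whatever logic or memory is used, its removal increases the optimal error by about 22%. For known flux, the controllers also track references that stop and reverse.

From [1] we take the use of a clock to correct the estimates in batches, and the treatment of flux and sign as one unknown gain. We also use the argument behind Landau's inequality [14], set-membership estimation [15], and a funnel-type current loop [16]. Recovery from all states is the notion of self-stabilization of [17].

Section 2 collects the notation and Section 3 formulates the problem. Section 4 contains the lower bounds, the controllers and their analysis. Section 5 discusses what remains open.

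## 2 Notation

### 2.1 Angles and Asymptotics

Planar vectors are complex numbers, with imaginary unit $j$, so that $e^{j\theta}\in\mathbb S^1$. The distance of an angle $\vartheta$ from $2\pi\mathbb Z$ is $\|\vartheta\|$. We set $\operatorname{sgn}0=1$ and write $\operatorname{sat}_S$ for the projection on $[-S,S]$.

The symbols $O(\cdot)$ and $o(1)$ refer to $\delta\to0$. They may depend on the other problem data and on fixed design constants, but are uniform in time, in the initial conditions and in all admissible signals.

We use the constants

$$
B_*=1+\sin\tfrac{\pi}{18}\approx1.1736,\qquad e_*=1-2\sin\tfrac{\pi}{18}\approx0.6527,\qquad C_*=2-\sin\tfrac{\pi}{18}\approx1.8264 .
$$

Since $3\sin\frac{\pi}{18}-4\sin^3\frac{\pi}{18}=\frac12$, they satisfy

$$
e_*\sqrt{2B_*}=1,\qquad C_*=B_*+e_*=3-B_*=\tfrac12(3+e_*). \tag{1}
$$

### 2.2 Hybrid Controllers

The proposed controllers are finite-dimensional hybrid systems [18] whose jumps are triggered by a periodic clock. A subscript $k$ denotes a value at the jump time $t_k$. A superscript $+$ denotes the value in the next control cycle.

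## 3 Model Formulation and Problem Statement

In a static two-phase frame, a non-salient PMSM with linear magnetics is described by

$$
L\frac{di}{dt}=-Ri+u-y,\qquad y=j\varphi\omega e^{j\theta}+d, \tag{2}
$$

$$
\dot\theta=\omega,\qquad \dot\omega=\kappa\operatorname{Im}(ie^{-j\theta})+w. \tag{3}
$$

Here $i,u\in\mathbb C$ are the stator current and the commanded voltage, $\theta$ and $\omega$ are the electrical angle and speed, and $\varphi$ is the flux amplitude. The voltage error $d$ can represent inverter errors and resistance mismatch. The gain $\kappa$ and the load acceleration $w$ stand in for the mechanical model. The current must satisfy $|i|\le I$.

**Assumption 1.** The current is measured, and the positive constants $R$, $L$, $I$, $\varphi_{\rm m}$, $\varphi_{\rm M}$, $\kappa_{\rm m}$, $\kappa_{\rm M}$, $W$, $\Omega$, $\delta$ are known. Moreover:

- $\varphi\in[\varphi_{\rm m},\varphi_{\rm M}]$ is an unknown constant;
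- $\kappa(\cdot)\in[\kappa_{\rm m},\kappa_{\rm M}]$, $|w(\cdot)|\le W$ and $|d(\cdot)|\le\delta$ are unknown measurable signals;
- $\theta(0)$ is arbitrary and $|\omega(0)|\le\Omega$.

**Assumption 2.** The reference $\theta_r$ and its derivative are available. It holds $|\dot\theta_r|\le\Omega$ and $|\ddot\theta_r|\le W_r$, the signal $\ddot\theta_r$ is Lipschitz with a known constant, and

$$
a:=\kappa_{\rm m}I-W-W_r>0 .
$$

In addition, either (a) $\theta_r$ is constant and $W_r=0$, or (b) $\varphi_{\rm m}=\varphi_{\rm M}$.

The machine affects the stator circuit only through $y$. For a constant reference, we thus define a *controller* as a set of states $Z$ together with causal maps $K_z$, $z\in Z$. Each $K_z$ sends locally bounded measurable signals $y$ to measurable currents with $|i|\le I$. We require the usual property of a state: for all $z$, $y$ and $T$, there is a state $z'\in Z$, reached at time $T$, such that

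$$
(K_zy)(T+\cdot)=K_{z'}\big(y(T+\cdot)\big).
$$

Any voltage feedback whose loop with the stator circuit is well posed and enforces the current limit is of this form, with $i$ included in the state. No continuity or finite dimension is required.

A *solution from $z$* satisfies (3), the second equation in (2) and $i=K_zy$, for some data allowed by Assumption 1. Let $\mathcal A(z)$ be the supremum of $\limsup_{t\to\infty}\|\theta-\theta_r\|$ over these solutions. The problem is to find

$$
\mathcal A_{\rm init}=\inf_{\text{controllers}}\ \inf_{z\in Z}\mathcal A(z),\qquad
\mathcal A_{\rm glob}=\inf_{\text{controllers}}\ \sup_{z\in Z}\mathcal A(z).
$$

The first quantity allows an initialization procedure whose outcome is trusted forever. The second requires recovery from any state, such as the one left by a fault.

## 4 The Accuracy Limits and the Proposed Hybrid Controller

### 4.1 The Scaled Model and an Antipodal Obstruction

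Define

$$
\ell=\Big(\frac{\delta^2}{\varphi_{\rm m}^2a}\Big)^{1/3},\qquad \tau=\sqrt{\ell/a},\qquad \rho=\frac{\varphi_{\rm m}}{\varphi_{\rm M}},\qquad \lambda=\frac{\varphi}{\varphi_{\rm m}}\in[1,1/\rho].
$$

Let $\theta=\ell x$ and $\theta_r=\ell r$. We measure time in units of $\tau$, current in units of $I$, the signal $y$ in units of $j\varphi_{\rm m}\ell/\tau$, and $\kappa I,w,W,W_r$ in units of $a$, keeping the same symbols. Since $\delta\tau/\varphi_{\rm m}=\ell^2$, we obtain

$$
\ddot x=\kappa\operatorname{Im}(ie^{-j\ell x})+w,\qquad y=\beta+\ell n,\qquad \beta:=\lambda\dot xe^{j\ell x},\qquad |i|,|n|\le1, \tag{4}
$$

with $\kappa_{\rm m}-W-W_r=1$. Both $\dot x(0)$ and $\dot r$ are $O(\ell^{-1/2})$, and $\ddot r$ has Lipschitz constant $O(\ell^{1/2})$.

The two constants have a simple heuristic origin. A swing of amplitude $B$ has peak speed $\sqrt{2B}$, at which the direction of $y$ locates the rotor within $e=1/\sqrt{2B}$. The minimum of $B+e$ is $3/2$. However, the mirror motion $\pi/\ell-x$ produces nearly the same back-EMF. It can remain compatible with the data as long as $e\le3-2B$, and the two relations meet at $(B_*,e_*)$.

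To prove the lower bounds, let $\theta_r$ be constant, and rotate the frame so that $r=0$. Fix a controller and a state $z$. A *history* is a solution from $z$ on a bounded interval, with $\lambda=1$ and $\kappa\equiv\kappa_{\rm m}=1+W$.

Every history can be continued for any finite time with any prescribed admissible load. Indeed, take a fine time grid, and on each step hold $y$ at the value that $\beta$ has at the start of the step. Causality determines $i$, and hence $x$, step by step. Since $\ddot x$ is bounded, $|y-\beta|\le\ell$ if the grid is fine enough.

**Lemma 1.** *Let $A<2$, $\ell<1$ and $\mathcal A(z)<A\ell$. There is a history with the following property. After shifting its final time to $0$, and $x$ by a multiple of $2\pi/\ell$, all its continuations satisfy, for $t\ge0$,*

$$
x+\tfrac12\max\{\dot x,0\}^2\le A,\qquad -x+\tfrac12\min\{\dot x,0\}^2\le A. \tag{5}
$$

*In particular, $|x|\le A$ and $|\dot x|\le3$.*

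*Proof.* Suppose that every history has a continuation with $\|\ell x\|>A\ell$ at or after its final time. Alternating such continuations with continuations of unit length gives a solution with $\limsup\|\ell x\|\ge A\ell$, which is a contradiction. Hence there is a history all of whose continuations obey $|x|\le A$ after the shifts.

Stop any such continuation at time $t$, and resume it with $w\equiv W$. Then $\ddot x\ge-1$, so $x$ reaches at least $x(t)+\frac12\max\{\dot x(t),0\}^2$. This proves the first inequality. The choice $w\equiv-W$ proves the second. ∎

**Theorem 1.** *Let Assumptions 1 and 2(a) hold and fix $A>0$. For all sufficiently small $\delta$, every controller has the following properties.*

*(i) If $A<3/2$, then $\mathcal A(z)\ge A\ell$ for every state $z$.*

*(ii) If $3/2\le A<C_*$ and $\mathcal A(z)<A\ell$, then there are a state $z'$ reachable from $z$ and a solution from $z'$ such that $\|\theta(t)-\theta_r-\pi\|\le A\ell$ for all $t\ge0$.*

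*Proof.* In both cases assume $\mathcal A(z)<A\ell$, and start from the history of Lemma 1. Fix $\alpha\in(1,\kappa_{\rm m})$, to be taken close to $1$ depending on $A$. Let $e(t)$ be smooth and nondecreasing, with $e=0$ on $[0,4]$ and $|\dot e|,|\ddot e|\le\ell^2$. Let it be eventually equal to $2$ in case (i), and to $e_*$ in case (ii). Define

$$
\ddot p=\alpha\operatorname{Im}i,\qquad (p,\dot p)(0)=(x,\dot x)(0),\qquad x_\pm=p\pm e,\qquad x_{\rm o}=\pi/\ell-p .
$$

We construct a single signal $y$ for which both $x_+$ and $x_-$ are continuations.

While $p$ and $\dot p$ stay bounded, these three motions satisfy the mechanical equation in (4) with loads of magnitude at most

$$
\kappa_{\rm m}-\alpha+O(\ell)=W-(\alpha-1)+O(\ell)\le W .
$$

Their back-EMFs are

$$
\beta_\pm=\dot p+j\ell\dot p\,(p\pm e)+O(\ell^2),\qquad \beta_{\rm o}=\dot p-j\ell\dot p\,p+O(\ell^2). \tag{6}
$$

We proceed by induction on a grid of step $\ell^2$. Suppose that $x_\pm$ are continuations up to the grid time $t$. By Lemma 1, $|p|+e\le A$ and $|\dot p|\le3$ on $[0,t]$. If $t\ge4$, we claim that

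$$
|p(t)|+\frac{\dot p(t)^2}{2\alpha}\le A-e(t)+3\ell^2. \tag{7}
$$

By symmetry, let $p(t)\ge0$. If $\dot p(t)\ge0$, apply (5) to $x_+$. If $\dot p(t)=-v<0$, then $|\ddot p|\le\alpha$ gives $p(t-v/\alpha)\ge p(t)+v^2/(2\alpha)$. The left side is at most $A-e(t-v/\alpha)\le A-e(t)+3\ell^2$, which proves the claim.

The arithmetic-geometric mean inequality gives

$$
X+\tfrac12v^2\ge\tfrac32(Xv)^{2/3},\qquad X,v\ge0. \tag{8}
$$

In case (i), (7) and (8) yield $e|\dot p|\le\sqrt\alpha\,(2A/3)^{3/2}+o(1)$. In case (ii), the function $e^2(A-e)$ increases on $[0,e_*]$, so (7) yields $e|\dot p|\le\sqrt\alpha\,e_*\sqrt{2(A-e_*)}+o(1)$. By (1), for $\alpha$ close to $1$ and $\delta$ small, both bounds are below $1-\gamma$ for some fixed $\gamma>0$. For $t<4$ we simply have $e=0$.

By (6), $\beta_+(t)$ and $\beta_-(t)$ therefore lie in a disc of radius $(1-\gamma)\ell+O(\ell^2)$. Hold $y$ at its centre during the next step. The back-EMFs move by $O(\ell^2)$ during the step, so $|y-\beta_\pm|\le\ell$. This completes the induction.

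In case (i), $e$ eventually exceeds $A$, which contradicts $|p|+e\le A$.

In case (ii), let $t_1$ be a grid time after which $e=e_*$. The numbers $p+e_*$, $p-e_*$ and $-p$ lie in an interval of half-length $\max\{e_*,|p|+e_*/2\}$. By (7) and (8),

$$
\big(|p|+\tfrac12e_*\big)|\dot p|\le\sqrt\alpha\,\Big(\tfrac23\big(A-\tfrac12e_*\big)\Big)^{3/2}+o(1).
$$

Since $C_*-e_*/2=3/2$, this is also below $1-\gamma$ for suitable $\alpha$ and $\gamma$. From $t_1$ on, the disc can thus be chosen to contain $\beta_{\rm o}$ as well.

Then $x_{\rm o}(t_1+\cdot)$ is a solution from the state reached at $t_1$. Its initial physical speed is $O(\ell^{1/2})\le\Omega$, and $|x_{\rm o}-\pi/\ell|=|p|\le A$ at all times. ∎

The proof uses fixed values of $\varphi$ and $\kappa$, so the obstruction persists when these are known.

### 4.2 A Hybrid Strategy for Recovery from Every State

The controller swings the rotor about the reference and computes a bound on the resulting error from the data. It widens the swing whenever this bound is small enough. With the correct polarity the widening must stop. With the wrong polarity it never stops, and this reveals the mistake.

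Fix $\eta\in(0,1/10]$. To leave some slack, in the rest of the analysis we perform the scaling with $a/(1+3\eta)$ in place of $a$. Thus $\kappa_{\rm m}-W-W_r=1+3\eta$, and $\ell$ is multiplied by $(1+3\eta)^{1/3}$. Set

$$
b=B_*,\qquad V=\sqrt{2b},\qquad S=3/\rho,\qquad \iota=1-\eta/\kappa_{\rm m},\qquad h=1/\lceil\ell^{-2}\rceil,
$$

and choose an integer $P\ge\max\{3/\eta,\,2\sqrt{2S+3}\}$. The clock generates *samples* $t_k$ with period $h$, *slots* of length $P$, and *cycles* of nine slots.

**Current loop.** In physical units, apply

$$
u=Ri+G\,\frac{i^*-i}{I^2-|i|^2},
$$

where the command $i^*$ is constant between samples and has scaled magnitude at most $\iota<1$. This keeps $|i|$ below its limit for every locally bounded $y$. In scaled units,

$$
\tfrac{d}{dt}|i-i^*|\le-G'|i-i^*|+c_\delta|y|,
$$

where $G'$ is proportional to $G$ and $c_\delta$ does not depend on $G$. We can therefore choose $G$ so large that

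$$
\frac1h\int_{t_k}^{t_{k+1}}|i-i^*|\,dt\le\ell\qquad\text{whenever }|y|\le1/\ell\text{ on }[t_k,t_{k+1}]. \tag{9}
$$

**Axis estimate.** The mean $Y_k$ of $y$ over $[t_{k-1},t_k]$ is computed from (2), by integrating $u-Ri$ and sampling $i$. The sample is *valid* if $|Y_k|\ge1/4$. A state $q\in\mathbb S^1$ is updated by

$$
q_k=\begin{cases}\operatorname{sgn}\!\big(\operatorname{Re}(Y_k\bar q_{k-1})\big)\,Y_k/|Y_k|&\text{if the sample is valid},\\[2pt] e^{j\ell h}q_{k-1}&\text{otherwise.}\end{cases}
$$

The measured error $g_k$ is a real solution of $e^{j\ell g_k}=q_ke^{-j\ell r(t_k)}$ nearest to $g_{k-1}$.

**Speed loop.** Given a relative speed command $U$, set

$$
\hat v_k=\operatorname{Re}(Y_k\bar q_k),\qquad \varsigma_k=\operatorname{sgn}\big(\dot r(t_k)+U(t_k)-\hat v_k\big),\qquad i^*=j\iota\varsigma_kq_k .
$$

An odometer $\xi$ flows according to $\dot\xi=\hat v_k-\dot r(t_k)$ on $[t_k,t_{k+1})$.

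**Manoeuvres.** The command $U$ is made of two primitives, where $t'$ is the time elapsed in the slot.

- A *transfer by $\Delta$* is the profile $U=\operatorname{sgn}(\Delta)\max\{0,\min\{t',\,2\sqrt{|\Delta|}-t'\}\}$. The length $\Delta$ is computed at the start of the slot and saturated at $\pm P^2/4$.
- A *kick in direction $D=\pm1$* holds $U=DV$ until the first sample with $D(\hat v_k-\dot r)\ge V$, or until $t'=2$ at the latest. Then $U$ returns to zero with unit slope.

For an amplitude $B\in[b,S+\eta]$, the cycle is the following.

| Slot | Manoeuvre |
|---|---|
| 1 | transfer by $B-\xi$ |
| 2, 3, 4, 5 | transfers by $-2B,\ 2B,\ -2B,\ 2B$ |
| 6 | kick in direction $-1$ |
| 7 | transfer by $-B-\xi$ |
| 8 | kick in direction $+1$ |
| 9 | transfer by $-\xi$ |

**Supervisor.** A sample is *recorded* if it is valid and $|\xi_k|\le B+\sqrt\ell$. With $m_k=1/|Y_k|$, two registers hold

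$$
\overline c=\min_k\,(g_k-\xi_k+m_k),\qquad \underline c=\max_k\,(g_k-\xi_k-m_k),
$$

taken over the recorded samples of the cycle, its initial instant excluded. At the end of the cycle, compute

$$
\hat c=\tfrac12(\overline c+\underline c),\qquad \hat M=B+\tfrac12(\overline c-\underline c).
$$

If no sample was recorded, let $\hat c=0$ and $\hat M=\infty$. Reduce $\hat c$ modulo $2\pi/\ell$ to $(-\pi/\ell,\pi/\ell]$, reset $\xi^+=\operatorname{sat}_S(\hat c)$, clear the registers, and apply

$$
\begin{cases}
B^+=b&\text{if }\hat M>C_*+\eta,\\
B^+=B+\eta&\text{if }\hat M\le C_*+\eta\text{ and }B<S,\\
B^+=b,\quad q^+=-q&\text{if }\hat M\le C_*+\eta\text{ and }B\ge S.
\end{cases} \tag{10}
$$

We call the last case a *flip*. The speed loop is evaluated after this update.

The initial values of the current, the timers and all registers are arbitrary within their stated ranges. The first $Y_k$ may then be wrong. This only produces another such state and changes $\dot x$ by $O(h)$, so we start the analysis after it.

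Among the transfers in slots 2–5 there is always a *favourable* one, whose direction $D$ satisfies $D\dot r\ge-O(\sqrt\ell)$ throughout its slot. Indeed, on these slots $\dot r$ is within $O(\sqrt\ell)$ of an affine function. That function keeps its sign on slots 2–3 or on slots 4–5, and each pair contains both directions.

Lemmas 2 and 3 and Lemma 4(a),(b) below hold both for $b=B_*$ and for $b=1/2$. The second value is needed in Section 4.3.

**Lemma 2.** *Along every solution, $\dot x=O(\ell^{-1/2})$. There is $T_1=O(1/\ell)$ such that, for $t_k\ge T_1$,*

$$
q_k=s\,e^{j\ell x(t_k)}+O(\ell),
$$

*where the polarity $s\in\{-1,1\}$ changes only at flips.*

*Proof.* As long as $\dot x=O(\ell^{-1/2})$, estimate (9) applies and $\dot\beta=O(1)$. Hence $|Y_k-\beta(t_k)|\le\ell+O(\ell^2)$. Let $\psi_k$ be the angle, modulo $\pi$, from $e^{j\ell x(t_k)}$ to $q_k$. At valid samples,

$$
|\psi_k|\le\ell m_k+O(\ell^2)\le5\ell. \tag{11}
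$$

Moreover, whenever $q_k=se^{j\ell x(t_k)}+O(\ell)$, (4) and (9) give

$$
s\varsigma_k\big(\dot x(t_{k+1})-\dot x(t_k)\big)\ge(\kappa_{\rm m}\iota-W-O(\ell))\,h\ge(1+\eta+W_r)\,h. \tag{12}
$$

If $|\dot x(t_k)|\ge1+\sup|\dot r+U|$, the sample is valid and $s\varsigma_k=-\operatorname{sgn}\dot x(t_k)$. Then $|\dot x|$ decreases by (12). Induction on $k$ proves the speed bound and justifies the estimates above.

At a sample that is not valid, $|\dot x|\le1/4+O(\ell)$, so $\psi$ advances by an amount in $[\ell h/2,\,2\ell h]$. Flips do not affect $\psi$. Hence some sample with $|\psi_k|\le5\ell$ occurs within time $O(1/\ell)$.

After any such sample, a valid one occurs within time $18P$. Otherwise, there would be a whole cycle with no valid sample and with $\psi=O(\ell)$. Its favourable transfer has $|U|\ge1/2$ on an interval of length at least $1$. On that interval $D(\dot r+U)>1/4>|\hat v_k|$, so $\varsigma_k=D$. By (12), $\dot x$ would vary by at least $1-o(1)$, contradicting $|\dot x|\le1/4+O(\ell)$.

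Consequently $|\psi_k|\le(5+36P)\ell$ from then on. Apart from flips, $\operatorname{Re}(q_k\bar q_{k-1})\ge0$, while the rotor turns by $o(1)$ between samples. Thus $s$ is preserved. ∎

After $T_1$, define the unknown signed gain and the apparent relative speed by

$$
\sigma=s/\lambda,\qquad \nu=\dot x/\sigma-\dot r .
$$

Lemma 2 and (12) give $\dot\nu=O(1)$ between flips, and

$$
\begin{gathered}
\hat v_k-\dot r(t_k)=\nu(t_k)+O(\ell),\qquad \dot\xi=\nu+O(\ell),\qquad |Y_k|=|\nu(t_k)+\dot r(t_k)|+O(\ell),\\
\varsigma_k\big(\nu(t_{k+1})-\nu(t_k)\big)\ge\lambda(1+\eta)h .
\end{gathered} \tag{13}
$$

**Lemma 3.** *If no flip occurs after a time $T\ge T_1$, all cycles starting after $T+O(\ell^{-1/2})$ are regular, in the following sense.*

*(a) Up to errors $O(\ell)$, $\xi$ moves monotonically to $B$ in slot 1, then stays in $[-B,B]$, and ends at $0$.*

*(b) For $v\in[1,V]$, there are recorded samples $k_+$ and $k_-$ with*

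$$
\xi_{k_\pm}=\pm(B-v^2/2)+o(1),\qquad m_{k_\pm}\le1/v+o(1),\qquad r(t_{k_+})\ge r(t_{k_-})-o(1).
$$

*(c) If $r$ is constant and $v\in[1,V)$ is fixed, there are recorded samples $k_+$ and $k_-$ with*

$$
\pm\xi_{k_\pm}\ge B-\frac{v^2}{2\lambda}-o(1),\qquad m_{k_\pm}\le1/v+o(1).
$$

*Proof.* By (13), there is a constant $K$ such that $|\nu-U|\ge K\ell$ at a sample implies $\varsigma_k=-\operatorname{sgn}(\nu-U)$. The command $U$ is 1-Lipschitz, except for a jump of size $V<2$ at the start of a kick. Apart from that jump, $|\nu-U|$ therefore decreases by at least $\eta h$ per sample when it exceeds $K\ell$, and otherwise grows by at most $O(h)$.

Since $\eta P\ge3$, the value of $|\nu-U|$ at the end of a slot is at most the larger of $(K+1)\ell$ and its value at the end of the previous slot minus one. After $O(\ell^{-1/2})$ slots, every slot thus begins with $\nu=O(\ell)$, and $\nu=U+O(\ell)$ during transfers.

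In the first phase of a kick, $\varsigma_k=D$, so $D\nu$ grows at rate at least $\lambda$ from sample to sample. It reaches any level $v\le V$, up to $O(\ell)$, within a distance $v^2/(2\lambda)+O(\ell)$. In particular, this phase ends before $t'=2$, with $\nu=U+O(\ell)$. The return ramp covers a further distance $V^2/2+O(\ell)$. The total is at most $2b+O(\ell)\le2B+O(\ell)$.

Each cycle starts with $|\xi|\le S$, so by the choice of $P$ no transfer is saturated. This proves (a), and the estimate on the kicks proves (c).

Finally, along the favourable transfer $U^2=2(B-|\xi|)+O(\ell)$ and $|Y_k|\ge|U|-o(1)$, while $Dr$ is nondecreasing up to $o(1)$. The samples nearest to the instants with $|U|=v$ prove (b). ∎

Consider a cycle starting at $t_0\ge T_1$. Let $E$ be $x-r$ shifted by the multiple of $\pi/\ell$ for which $g_k=E(t_k)+O(1)$ in that cycle. The multiple is even if $s=1$. Since $\dot E=\sigma\nu+(\sigma-1)\dot r$, we have

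$$
E(t)=c+\sigma\xi(t)+(\sigma-1)\big(r(t)-r(t_0)\big)+O(\ell),\qquad c:=E(t_0)-\sigma\xi(t_0). \tag{14}
$$

If $s=1$, the term containing $r$ vanishes by Assumption 2. The next lemma is the central estimate. In it, $\hat c$ is taken before reduction modulo $2\pi/\ell$.

**Lemma 4.** *For cycles starting after $T_1$, the following bounds hold.*

*(a) If $s=1$, then $|c-\hat c|+\sigma B\le\hat M+o(1)$.*

*(b) If $s=1$ and the cycle is regular, then*

$$
|c-\hat c|\le\tfrac43,\qquad |c-\hat c|+\sigma b\le b+1/V+o(1).
$$

*(c) If $s=-1$, $b=B_*$ and the cycle is regular, then $\hat M\le C_*+o(1)$.*

*Proof.* Put $f_k=E(t_k)-\xi_k$. By (11), $|g_k-E(t_k)|\le m_k+O(\ell)$ at recorded samples. Up to $O(\ell)$, it follows that

$$
\min_kf_k\le\overline c\le\min_k(f_k+2m_k),\qquad \max_k(f_k-2m_k)\le\underline c\le\max_kf_k. \tag{15}
$$

We omit additive terms $o(1)$ in the rest of the proof.

(a) We may assume that some sample is recorded. By (14), $f_k=c-(1-\sigma)\xi_k$, where $\sigma\in[\rho,1]$ and $|\xi_k|\le B$. Hence

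$$
\overline c\ge c-(1-\sigma)B,\qquad \underline c\le c+(1-\sigma)B. \tag{16}
$$

These inequalities give $\pm(c-\hat c)+\sigma B\le\hat M$.

(b) The sample $k_+$ of Lemma 3(b), with $v=V$, gives $\overline c\le c-(1-\sigma)(B-b)+2/V$. Averaging this with the second inequality in (16), and arguing symmetrically with $k_-$, we obtain

$$
|c-\hat c|\le1/V+(1-\sigma)b/2 .
$$

For both values of $b$, the right side is at most $5/4$. Adding $\sigma b$ gives at most $b+1/V$.

(c) Suppose first that the flux is known, so that $\sigma=-1$. Then $f_k=c-2\xi_k-2(r(t_k)-r(t_0))$. Lemma 3(b) with $v=1$, together with (15), gives $\overline c-\underline c\le-2(2B-1)+4$. Therefore

$$
\hat M\le3-B\le3-B_*=C_* .
$$

Suppose instead that $r$ is constant, and write $\sigma=-\mu$ with $\mu=1/\lambda\in(0,1]$. Then $f_k=c-(1+\mu)\xi_k$. Lemma 3(c) and (15) give $\overline c-\underline c\le-2(1+\mu)(B-\mu v^2/2)+4/v$, whence

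$$
\hat M\le\frac2v-\mu B_*+\frac{\mu(1+\mu)v^2}{2}. \tag{17}
$$

For $\mu\in[2/5,1]$, take $v=1$. The right side of (17) is convex in $\mu$, equals $C_*$ at $\mu=1$, and is less than $1.82$ at $\mu=2/5$. For $\mu\le2/5$, take $v=3/2<V$. The right side is then at most $\frac43+\frac25\big(\frac{63}{40}-B_*\big)<\frac32$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\varepsilon>0$. For sufficiently small $\eta$, and then all sufficiently small $\delta$, the above controller enforces $|i|\le I$. Moreover, there is a physical time $T=O(\delta^{-1/3})$ such that every solution, from every controller state, satisfies*

$$
\|\theta(t)-\theta_r(t)\|\le(C_*+\varepsilon)\Big(\frac{\delta^2}{\varphi_{\rm m}^2a}\Big)^{1/3}\qquad\text{for all }t\ge T .
$$

*Proof.* **Polarity.** Consider the cycles starting after $T_1$. If $s=1$ and $B\ge S$, Lemma 4(a) gives $\hat M\ge\rho S-o(1)=3-o(1)>C_*+\eta$. A correct polarity is therefore never flipped, whether or not the cycle is regular.

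If $s=-1$, then either a flip occurs or the cycles become regular, within time $O(\ell^{-1/2})$. In regular cycles, Lemma 4(c) and (10) increase $B$ by $\eta$ until a flip occurs. After a total time $O(1/\ell)$, we thus have $s=1$ forever, and all cycles are regular.

**Approach to the reference.** By (14) and Lemma 3(a),

$$
c^+=c-\sigma\operatorname{sat}_S(\hat c)+O(\ell)\pmod{2\pi/\ell}.
$$

Let $|c|_\circ=\|\ell c\|/\ell$. Choose the representative of $c$ within $4/3$ of the reduced value $\hat c$, which is possible by Lemma 4(b). If $|\hat c|\ge S$, then $\sigma S\ge3$ gives

$$
|c^+|_\circ\le|\hat c|-3+\tfrac43+o(1)\le|c|_\circ-\tfrac14 .
$$

If $|\hat c|<S$, then $|c|=|c|_\circ$ and

$$
|c^+|_\circ\le(1-\sigma)|c|+\sigma|c-\hat c|+O(\ell). \tag{18}
$$

Hence $|c|_\circ$ decreases by at least $\rho/7$ per cycle while it exceeds $3/2$. Once $|c|_\circ\le3/2$, we have $|\hat c|<3\le S$, and (18) preserves the bound $3/2$. This stage lasts $O(1/\ell)$ cycles, after which (18) always applies.

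**Ultimate bound.** Let $N=|c|+\sigma B$. If $B^+=B+\eta$, then (18), Lemma 4(a) and (10) give

$$
N^+\le(1-\sigma)N+\sigma(C_*+2\eta)+o(1).
$$

If $B^+=b\le B$, then (18) and Lemma 4(b) give

$$
N^+\le(1-\sigma)N+\sigma(b+1/V)+o(1), \tag{19}
$$

where $b+1/V=C_*$ by (1). Since $\sigma\ge\rho$, after $O(1)$ further cycles we have $N\le C_*+3\eta$.

By (14) and Lemma 3(a), $|E|\le N+O(\ell)$ in slots 2–9. In slot 1, up to $O(\ell)$, the error $E$ stays between its value at the end of the previous cycle and $c+\sigma B$. From the next cycle on, therefore, $|E|\le C_*+4\eta$.

It remains to choose $\eta$ so that $(C_*+4\eta)(1+3\eta)^{1/3}\le C_*+\varepsilon$. The physical time required is $O(\tau/\ell)=O(\delta^{-1/3})$. ∎

### 4.3 An Initialized Variant and the Sharp Constants

If the initial state can be chosen, the polarity has to be tested only once. Add a counter, started at zero, which runs the previous controller until the polarity is guaranteed to be correct. By the proof of Theorem 2, a number $O(1/\ell)$ of cycles, depending only on known data, is enough. Afterwards set $b=1/2$ and $V=1$, and replace (10) with $B^+=b$.

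The polarity now remains correct, and Lemmas 2, 3 and 4(b) still apply. The last two parts of the proof of Theorem 2 use only (19), in which $b+1/V=3/2$. Thus, **under Assumptions 1 and 2, the initialized controller satisfies the bound of Theorem 2 with $3/2$ in place of $C_*$.** We arrive at the main result.

**Theorem 3.** *Let Assumptions 1 and 2(a) hold. As $\delta\to0$, with all other data fixed,*

$$
\mathcal A_{\rm init}=\Big(\frac32+o(1)\Big)\Big(\frac{\delta^2}{\varphi_{\rm m}^2a}\Big)^{1/3},\qquad
\mathcal A_{\rm glob}=\Big(2-\sin\frac{\pi}{18}+o(1)\Big)\Big(\frac{\delta^2}{\varphi_{\rm m}^2a}\Big)^{1/3}.
$$

*Proof.* The upper bounds follow from Theorem 2 and its initialized variant, since both designs are controllers in the sense of Section 3. Theorem 1(i) gives the lower bound on $\mathcal A_{\rm init}$.

For $\mathcal A_{\rm glob}$, fix $A\in[3/2,C_*)$ and any controller. Either $\mathcal A(z)\ge A\ell$ for all $z$, or Theorem 1(ii) provides a state with $\mathcal A(z')\ge\pi-A\ell\ge A\ell$. Letting $A$ tend to $C_*$ concludes the proof. ∎

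Neither limit depends on $\varphi_{\rm M}$ or $\kappa_{\rm M}$. To leading order, uncertain flux and torque gain cost no more than knowing that they take their smallest values.

To indicate the scale, consider the motor of [1], with flux $1.9$ mWb, seven pole pairs and inertia $2.5\times10^{-5}$ kg m². A current margin of $2$ A gives $a\approx1.1\times10^4$ rad/s², and $\delta=10$ mV then gives $\ell\approx0.135$ rad. The leading terms of Theorem 3 correspond to about $1.7$ and $2.0$ mechanical degrees. These figures evaluate the asymptotic formulas and are not guarantees for that value of $\delta$.

## 5 Conclusions

For a non-salient PMSM with bounded unknown load and uncertain flux, we found the optimal sensorless accuracy at standstill to leading order in the voltage error. It scales as $\delta^{2/3}$, with constant $3/2$ for initialized controllers and $2-\sin(\pi/18)$ for controllers that recover from every state. Any controller that beats the second constant admits a permanent antipodal lock.

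The upper bounds are uniform ultimate bounds. They rely on exact current measurements, and on a sampling rate and a current-loop gain that grow as $\delta\to0$. For moving references we assumed known flux and proved only upper bounds. The sharp limits with current noise, with bounded voltage, or with moving references and unknown flux remain open.
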